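\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\arabic*)}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\einf}{ess\,inf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}

\title{Borell--Brascamp--Lieb inequality for nonlinear operations on the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

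\begin{document}
\maketitle

\begin{abstract}
In the Borell--Brascamp--Lieb inequality, and in Satomi's recent version with one output function for each input function, the outputs are evaluated at a linear combination of the input points.
We show that in the plane linearity is unnecessary.

Let $m\geq2$, let $F\colon(\R^2)^m\to\R^2$ be a $C^1$ map that is a diffeomorphism of $\R^2$ in each variable separately, and let $J_i$ be its absolute Jacobian in the $i$-th variable.
We prove that
\[
\einf_{x}\ \sum_{i=1}^m\left(J_i(x)\frac{g_i(F(x))}{f_i(x_i)}\right)^{1/2}\leq1
\]
for all probability densities $f_1,\dots,f_m,g_1,\dots,g_m$, where $x$ ranges over the points with all $f_i(x_i)>0$.
The inequalities for all other powers follow.
In particular, if every $J_i\geq1$, then $|F(A_1\times\dots\times A_m)|^{1/2}\geq\sum_i|A_i|^{1/2}$ for compact sets of positive area.
No associativity, metric or closeness to addition is assumed.

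The inequality also holds for $C^1$ maps on products of convex planar domains whose partial differentials have positive definite symmetric part.
Its $d$-dimensional form holds for block triangular operations with blocks of size at most two, but fails for general operations whenever $d\geq3$.
The proof replaces mass transport by a boundary value problem for a system of Beltrami equations.
\end{abstract}

\section{Introduction}

Inequalities of Brunn--Minkowski type bound from below the size of the set of all points obtained by combining points of several given sets.
They are known for addition in $\R^d$, for coordinatewise monotone maps, for multiplication in groups and for interpolation along geodesics, and in each case the proof uses the special structure of the operation.
This paper asks whether such structure is needed.
The answer is that it is not needed in dimensions one and two, and that it is needed in every higher dimension.

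Our starting point is Satomi's multi-output form \cite{Sat26} of the Borell--Brascamp--Lieb inequality \cite{Bor75,BL76}.
We keep his notation.

\begin{definition}
A \emph{weight} is a tuple $\lambda=(\lambda_1,\dots,\lambda_m)$ of positive numbers with sum $1$.
The weighted power mean is $M_p^\lambda(a)=(\sum_i\lambda_ia_i^p)^{1/p}$, extended by continuity to all $-\infty\leq p\leq\infty$ and $a\in\R_{\geq0}^m$.
The power transform is $Q_d(p)=p/(1-dp)$, extended by continuity to $-\infty\leq p\leq1/d$.
\end{definition}

Throughout, $m\geq2$.
The \emph{input functions} $f_1,\dots,f_m$ and the \emph{output functions} $g_1,\dots,g_m$ are nonnegative integrable functions on $\R^d$, and $\|f_i\|_1>0$.
We put $S(f)=\{f>0\}$, $S=S(f_1)\times\dots\times S(f_m)$ and $z_\lambda(x)=\sum_i\lambda_ix_i$.

\begin{fact}[Satomi {\cite[Theorem 1.3]{Sat26}}]\label{fact:Satomi}
For every weight $\lambda$ and every $-\infty\leq p\leq1/d$,
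\[
\einf_{x\in S}M_p^\lambda\left(\frac{g_1(z_\lambda(x))}{f_1(x_1)},\dots,\frac{g_m(z_\lambda(x))}{f_m(x_m)}\right)
\leq M_{Q_d(p)}^\lambda\left(\frac{\|g_1\|_1}{\|f_1\|_1},\dots,\frac{\|g_m\|_1}{\|f_m\|_1}\right).
\]
\end{fact}

The classical inequality is the case of equal outputs.
We replace $z_\lambda$ by any map of the following kind.

\begin{definition}
An \emph{operation} on $\R^d$ is a $C^1$ map $F\colon(\R^d)^m\to\R^d$ such that fixing any $m-1$ of the variables gives a $C^1$ diffeomorphism of $\R^d$ onto itself.
We write $F_i(x)$ for the differential of $F$ with respect to $x_i$, and $J_i(x)=|\det F_i(x)|$.
\end{definition}

In algebraic language an operation is an $m$-ary quasigroup of class $C^1$.
It need not satisfy any identity, and no bound on its derivatives is imposed.
Given an operation $F$, a weight $\lambda$ and a power $p$, we define
\begin{equation}\label{eq:L}
L(x)=M_p^\lambda\left(\frac{J_1(x)\,g_1(F(x))}{\lambda_1^d\,f_1(x_1)},\dots,\frac{J_m(x)\,g_m(F(x))}{\lambda_m^d\,f_m(x_m)}\right),
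\qquad K=\einf_{x\in S}L(x).
\end{equation}
The ratio $J_i(x)g_i(F(x))/f_i(x_i)$ is the Jacobian of $x_i\mapsto F(x)$ with respect to the measures $f_i\,dx_i$ and $g_i\,dz$, so it does not depend on coordinates.
For $F=z_\lambda$ we have $J_i=\lambda_i^d$, and $K$ is the left-hand side in Fact~\ref{fact:Satomi}.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item Let $d\leq2$ and let $F$ be any operation on $\R^d$.
For every weight $\lambda$, every $-\infty\leq p\leq1/d$ and all input and output functions,
\begin{equation}\label{eq:main}
K\leq M_{Q_d(p)}^\lambda\left(\frac{\|g_1\|_1}{\|f_1\|_1},\dots,\frac{\|g_m\|_1}{\|f_m\|_1}\right).
\end{equation}
\item For each $d\geq3$ and $m\geq2$ there is a $C^\infty$ operation on $\R^d$ such that, for every $\lambda$ and $p$, \eqref{eq:main} fails for some input and output functions.
\end{enumerate}
\end{theorem}

The substance of the theorem is the case $d=2$.
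To our knowledge it is new even for $m=2$, equal outputs, and operations close to addition.
For sets it takes the following form.

\begin{corollary}[Brunn--Minkowski inequality]\label{cor:BM}
Let $F$ be an operation on $\R^2$, and let $\mu_i$ and $\nu_i$ be measures with positive continuous densities $\varphi_i$ and $\psi_i$.
Let $A=A_1\times\dots\times A_m$ be a product of compact sets of positive area, and suppose that $J_i(x)\psi_i(F(x))\geq\varphi_i(x_i)$ for all $x\in A$ and all $i$.
Then
\begin{equation}\label{eq:BM}
\sum_{i=1}^m\left(\frac{\mu_i(A_i)}{\nu_i(F(A))}\right)^{1/2}\leq1.
\end{equation}
\end{corollary}

For example, let $F\colon\R^2\times\R^2\to\R^2$ be any $C^1$ map with
\[
|F(x,y)-F(x',y)|\geq|x-x'|,\qquad|F(x,y)-F(x,y')|\geq|y-y'|.
\]
Its partial maps are proper local diffeomorphisms with absolute Jacobian at least $1$, so $F$ is an operation.
Hence $|F(A_1\times A_2)|^{1/2}\geq|A_1|^{1/2}+|A_2|^{1/2}$ for all compact sets of positive area.

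We prove three further results.
For operations on $\R^2$ and measures with positive continuous densities, a homogeneous inequality of Brunn--Minkowski type holds for all compact sets of positive area exactly when it holds infinitesimally (Corollary~\ref{cor:Borell}).
Inequality \eqref{eq:main} holds in every dimension for block triangular operations with blocks of size at most two (Theorem~\ref{thm:triangular}), a class that contains $z_\lambda$.
It also holds for $C^1$ maps on products of convex planar domains whose partial differentials have positive definite symmetric part (Theorem~\ref{thm:monotone}).

The strategy of the proof is as follows.
The essential case is the endpoint $p=1/d$, where the weights cancel.
A counterexample there would produce functions $\theta_i(x)\geq0$ with
\[
\sum_i\theta_i=1,\qquad \theta_i(x)^df_i(x_i)\leq J_i(x)g_i(F(x)),
\]
while $\|g_i\|_1<\|f_i\|_1$ for every $i$.
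For $d=2$ we look for maps $z\mapsto x_i(z)$ on a disc such that $F(x(z))=z$ and the complex linear part of $F_iDx_i$ equals $\theta_i$.
This is an elliptic system, and it implies $J_i\det Dx_i\leq\theta_i^2$, hence $f_i(x_i)\det Dx_i\leq g_i$.
The maps $x_i$ transport no prescribed measure and may fold.
However, a suitable boundary condition forces \emph{one} of them to have degree one, and for that index $\|f_i\|_1\leq\|g_i\|_1$.
The argument does not say which index this is.
Satomi's formulation at $p=1/d$, whose right-hand side is a maximum over the indices, requires no more than that.

Section~\ref{sec:prelim} reduces the problem to a statement about the functions $\theta_i$, and Section~\ref{sec:previous} compares the theorem with earlier work.
Sections~\ref{sec:one} and~\ref{sec:two} treat dimensions one and two.
Section~\ref{sec:high} contains the block triangular case and the counterexample.
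Section~\ref{sec:sets} gives the inequalities for sets and the optimality of the constant, and Section~\ref{sec:monotone} treats monotone maps.

\section{Weighted power means and preliminary reductions}\label{sec:prelim}

This section contains two reductions that are valid in every dimension.
For an operation $F$, let $\mathsf P(F)$ be the statement that \eqref{eq:main} holds for all $\lambda$, all $-\infty\leq p\leq1/d$ and all input and output functions.
Since $F$ is a submersion, preimages of null sets under $F$ are null.
We may therefore take all functions to be Borel.

\subsection{Reduction to the endpoint power}

\begin{fact}[{\cite[Lemmas 2.3, 2.6 and 2.7]{Sat26}; see also \cite[Chapter II]{HLP52}}]\label{fact:means}
The mean $M_p^\lambda(a)$ is continuous in $(p,a)$.
For $p\leq1/(d+e)$ one has $Q_d(p)\leq1/e$ and $Q_e(Q_d(p))=Q_{d+e}(p)$.
For $p\leq1/d$ and $a,b\in\R^m_{\geq0}$ one has
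\[
M_p^\lambda(a_1b_1,\dots,a_mb_m)\leq M_{1/d}^\lambda(a)\,M_{Q_d(p)}^\lambda(b).
\]
\end{fact}

\begin{lemma}\label{lem:endpoint}
To prove $\mathsf P(F)$ it suffices to show that
\begin{equation}\label{eq:endpoint}
\einf_{x\in S}\ \sum_{i=1}^m\left(\frac{J_i(x)g_i(F(x))}{f_i(x_i)}\right)^{1/d}\leq1
\end{equation}
whenever $\|g_i\|_1<\|f_i\|_1$ for every $i$.
\end{lemma}

\begin{proof}
Take arbitrary input and output functions and numbers $b_i>\|g_i\|_1/\|f_i\|_1$.
Fact~\ref{fact:means} gives
\[
L(x)\leq\left(\sum_{i=1}^m\left(\frac{J_i(x)g_i(F(x))}{b_if_i(x_i)}\right)^{1/d}\right)^{d}M_{Q_d(p)}^\lambda(b).
\]
By \eqref{eq:endpoint} for the outputs $g_i/b_i$, we get $K\leq M^\lambda_{Q_d(p)}(b)$.
Now let $b_i$ decrease to $\|g_i\|_1/\|f_i\|_1$.
\end{proof}

\subsection{Reduction to a partition of unity}

\begin{lemma}\label{lem:partition}
Suppose that $\|g_i\|_1<\|f_i\|_1$ for every $i$ and that \eqref{eq:endpoint} fails.
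Then there are a closed ball $B=\{|\xi|\leq\rho\}$, compact sets $C_i$ in its interior on which $f_i$ is bounded, integrable functions $h_i\geq0$, and continuous functions $\theta_i\colon(\R^d)^m\to[0,1]$ with $\sum_i\theta_i=1$, such that for every $i$
\begin{equation}\label{eq:mass}
\|h_i\|_1<\int_{C_i}f_i
\end{equation}
and
\begin{equation}\label{eq:theta}
x_i\in C_i,\ \theta_i(x)>0\quad\Longrightarrow\quad x\in B^m\ \text{ and }\ \theta_i(x)^df_i(x_i)\leq J_i(x)h_i(F(x)).
\end{equation}
\end{lemma}

\begin{proof}
Put $c_i(x)=(J_i(x)/f_i(x_i))^{1/d}$.
There is $\kappa>1$ with $\sum_ic_i(x)g_i(F(x))^{1/d}\geq\kappa^3$ almost everywhere on $S$.
By Lusin's theorem we can choose compact sets $C_i\subset S(f_i)$ such that $f_i|_{C_i}$ is continuous, every point of $C_i$ is a Lebesgue point of $f_i$, and $\int_{C_i}f_i>\|g_i\|_1$.
Let $C=C_1\times\dots\times C_m$.

We first show that each $a\in C$ has a radius $r_a>0$ with
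\begin{equation}\label{eq:local}
\sum_ic_i(a)g_i(z)^{1/d}\geq\kappa^2\qquad\text{for almost every $z$ with $|z-F(a)|\leq r_a$}.
\end{equation}
The set $V_i=\{f_i>\kappa^{-d/2}f_i(a_i)\}$ has density one at $a_i$.
For $x\in V=V_1\times\dots\times V_m$ near $a$ we have $c_i(x)\leq\kappa c_i(a)$.
So the inequality in \eqref{eq:local} holds at $z=F(x)$ for almost every $x\in V$ near $a$.

Use $(x',z)=(x_1,\dots,x_{m-1},F(x))$ as coordinates, and write $x_m=\Psi(x',z)$.
The map $\Psi$ is $C^1$ and is a diffeomorphism in $x_1$.
If $|z-F(a)|\leq r$ and $|x_i-a_i|\leq r$ for $i<m$, then $|\Psi(x',z)-a_m|=O(r)$.
Hence the set of such $x'$ with $(x',\Psi(x',z))\notin V$ has measure $o(r^{d(m-1)})$, uniformly in $z$.
For one small $r=r_a$, every such $z$ therefore has a set of $x'$ of positive measure with $(x',\Psi(x',z))\in V$.
Fubini's theorem gives \eqref{eq:local}.

Let $h_i$ be the convolution of $g_i$ with a smooth probability density supported in the ball of radius $\delta$.
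Then \eqref{eq:mass} holds.
If $\delta<r_a/2$, concavity of $t\mapsto t^{1/d}$ and \eqref{eq:local} give $\sum_ic_i(a)h_i(z)^{1/d}\geq\kappa^2$ for all $|z-F(a)|\leq r_a/2$.
The $c_i$ are continuous and positive on $C$.
So, covering $C$ by finitely many neighborhoods, we find one $\delta$ such that
\[
\sum_ic_i(x)h_i(F(x))^{1/d}\geq\kappa\qquad(x\in C).
\]

Choose $B$ with every $C_i$ in its interior.
Let $\tilde f_i$ be a positive continuous extension of $f_i|_{C_i}$.
Let $\chi$ be continuous with values in $[0,1]$, equal to $1$ on $C$ and to $0$ outside $B^m$.
Put
\[
t_i(x)=\chi(x)\left(\frac{J_i(x)h_i(F(x))}{\tilde f_i(x_i)}\right)^{1/d}+N\dist(x_i,C_i).
\]
We have $\sum_it_i\geq1$ on a neighborhood of $C$ that does not depend on $N\geq0$, and hence everywhere if $N$ is large.
The functions $\theta_i=t_i/\sum_jt_j\leq t_i$ satisfy \eqref{eq:theta}.
\end{proof}

By the two lemmas, Theorem~\ref{thm:main} (1) is a consequence of the following proposition, whose conclusion contradicts \eqref{eq:mass}.

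\begin{proposition}\label{prop:core}
Let $d\leq2$, and let $B$, $C_i$, $f_i$, $h_i$ and $\theta_i$ be as in Lemma~\ref{lem:partition}, except that \eqref{eq:mass} is not assumed.
Then $\int_{C_i}f_i\leq\|h_i\|_1$ for at least one $i$.
\end{proposition}

In proving it we may assume that $\det F_i>0$ for all $i$.
Indeed, each determinant has constant sign, and we can reflect the variable $x_i$.

\section{Relation of the main theorem to earlier work}\label{sec:previous}

This section describes the operations for which related inequalities were known, and the sources of the method.

\subsection{Linear and coordinatewise operations}

Borell \cite[Theorem 2.1]{Bor75} treated, with one output, the maps whose $k$-th coordinate is an increasing $C^1$ function of the $k$-th coordinates of the inputs.
He showed that for these maps a homogeneous inequality between measures of sets is equivalent to a pointwise condition on the densities.
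In dimension one this covers every operation, so Section~\ref{sec:one} adds only the distinct outputs.
In the plane it covers only products of two one-dimensional operations.
Corollary~\ref{cor:Borell} removes this restriction for operations on $\R^2$ and positive continuous densities.

Satomi \cite[Corollary 7.1]{Sat26} allows the evaluation point $\sum_i\beta_ix_i$ with real $\beta_i\neq0$.
Cordero-Erausquin and Maurey \cite{CM17} allow several outputs evaluated at different linear images of $x$, for $p=0$.

\subsection{Groups and geodesics}

Jing, Tran and Zhang \cite{JTZ23} proved, for compact sets of positive measure in a locally compact group, that
\[
\left(\frac{\nu(X)}{\nu(XY)}\right)^{1/n}+\left(\frac{\mu(Y)}{\mu(XY)}\right)^{1/n}\leq1.
\]
Here $\mu$ and $\nu$ are left and right Haar measures, and $n\geq1$ is the noncompact Lie dimension minus the helix dimension.
This extends an inequality of Kemperman \cite{Kem64}.
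Wu and Yang \cite{WY26} obtained the sharp Young and reverse Young inequalities on second countable locally compact groups, with no loss from the helix dimension.
The two Haar measures above act as two distinct outputs.
Corollary~\ref{cor:BM} shows that on the plane the group axioms can be dropped, and Corollary~\ref{cor:cylinder} does the same on the cylinder.

Cordero-Erausquin, McCann and Schmuckenschl\"ager \cite{CMS01} proved a Borell--Brascamp--Lieb inequality for geodesic interpolation on Riemannian manifolds.
On a Cartan--Hadamard surface this interpolation is an operation, and the factors $J_i/\lambda_i^2$, computed with respect to area, are their volume distortion coefficients.
Assouline and Klartag \cite{AK24} replaced geodesics by horocycles, and Assouline \cite{Ass22,Ass26} treated projectively Finsler metrizable sprays on surfaces and magnetic geodesics.
These proofs use optimal transport for a cost adapted to the interpolating curves.
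A general operation comes with neither curves nor a cost.

\subsection{Nonlinear inequalities and the method}

Bennett, Bez, Buschenhenke, Cowling and Flock \cite{BBBCF20} proved that the multilinear Brascamp--Lieb inequality survives nonlinear perturbation, on small neighborhoods and up to a factor $1+\varepsilon$.
Theorem~\ref{thm:main} concerns a different inequality, and it is global and without loss.
For passing from an inequality for sets to one for functions, see van Hintum \cite{vH25} and the references there.
That approach requires the inequality for sets, which was not available in our setting.

Solving quasilinear Beltrami systems by singular integrals and the Schauder fixed point theorem is classical \cite{Vek62,AIM09}.
Sukhov and Tumanov \cite{ST14} used this technique to reprove Gromov's nonsqueezing theorem.
The idea of prescribing the trace of a differential, instead of its determinant, through a Neumann problem appears in Cabr\'e's proof of the isoperimetric inequality \cite{Cab08}.
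Our contribution is the system in Section~\ref{sec:two}, its reduction to a triangular form with a priori bounds, and the degree argument.

\section{Proof of the main theorem in dimension one}\label{sec:one}

The one-dimensional argument is short and is the model for the next section.

\begin{proof}[Proof of Proposition~\ref{prop:core} for $d=1$]
Let $a=(-\rho,\dots,-\rho)$ and $z_0=F(a)$.
By Peano's theorem the system
\[
F_i(x(z))\,x_i'(z)=\theta_i(x(z))\quad(1\leq i\leq m),\qquad x(z_0)=a
\]
has a maximal solution for $z\geq z_0$.
Summing the equations gives $F(x(z))=z$.
As $F$ is bounded on the compact set $B^m$, the solution cannot stay in $B^m$.
Its coordinates are nondecreasing, so $x_i(z_1)=\rho$ for some $i$ and $z_1$.
By \eqref{eq:theta},
\[
\int_{C_i}f_i=\int_{z_0}^{z_1}(f_i1_{C_i})(x_i(z))\,x_i'(z)\,dz\leq\int_{z_0}^{z_1}h_i(z)\,dz\leq\|h_i\|_1.\qedhere
\]
\end{proof}

\section{Proof of the main theorem in dimension two}\label{sec:two}

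We identify $\R^2$ with $\C$ and write $\D$ for the open unit disc.
A real linear map $T\colon\C\to\C$ has the form $Tv=T^+v+T^-\bar v$ with $T^\pm\in\C$, and
\begin{equation}\label{eq:linear}
\det T=|T^+|^2-|T^-|^2,\qquad(TP)^+=T^+P^++T^-\overline{P^-}.
\end{equation}
For a function $u$ we have $(Du)^+=\partial u$ and $(Du)^-=\bar\partial u$.

The planar analogue of the system in Section~\ref{sec:one} is $(F_iDx_i)^+=\theta_i$.
Two difficulties arise.
The system is not uniformly elliptic, because nothing is assumed about $F$ at infinity.
We therefore impose the $i$-th equation only over $C_i$.
We must also keep the boundary values of one of the maps away from $C_i$, and for this we rescale near $\partial\D$.
Section~\ref{subsec:linear} treats the linear problem, Section~\ref{subsec:system} sets up the system, Section~\ref{subsec:solve} solves it, and Section~\ref{subsec:degree} finishes the proof.

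\subsection{A linear boundary value problem}\label{subsec:linear}

We use the standard facts that the Beurling transform and the Bergman projection of $\D$ are bounded on $L^q$ for $1<q<\infty$, and that $W^{1,q}(\D)$ embeds compactly in $C(\overline\D)$ for $q>2$.

\begin{lemma}\label{lem:linear}
There is a real linear operator $\mathcal T$, bounded from $L^q(\D)$ to $W^{1,q}(\D)$ for every $2<q<\infty$, with the following properties.
\begin{enumerate}
\item The function $u=\mathcal T\omega$ satisfies $\partial u=\omega$, and $\re(\bar zu)$ is constant on $\partial\D$.
\item Put $\mathcal S=\bar\partial\mathcal T$.
For each $0\leq k<1$ there is $q(k)>2$ such that, if $2<q\leq q(k)$, $\|\tau\|_\infty\leq k$ and $\gamma\in L^q(\D)$, then
\[
\omega=\tau\,\overline{\mathcal S\omega}+\gamma
\]
has a unique solution $\omega\in L^q(\D)$.
It satisfies $\|\omega\|_q\leq c(k,q)\|\gamma\|_q$ and depends continuously on $(\tau,\gamma)\in L^\infty\times L^q$.
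\end{enumerate}
\end{lemma}

\begin{proof}
For $\omega\in C_c^\infty(\D)$ define
\[
u(z)=\mathcal T\omega(z)=\frac1\pi\int_\D\left(\frac{\omega(\zeta)}{\bar z-\bar\zeta}-\frac{\zeta\,\overline{\omega(\zeta)}}{1-\bar z\zeta}\right)dA(\zeta).
\]
Then $u$ is smooth on $\overline\D$ and $\partial u=\omega$.
Up to signs and complex conjugations, $\bar\partial u$ is the sum of a Beurling transform and the Bergman projection of $\bar\zeta^2\omega$.
Also $|1-\bar z\zeta|\geq|z-\zeta|$.
Hence $\mathcal T$ extends boundedly from $L^q$ to $W^{1,q}$ for $1<q<\infty$.
For $|z|=1$,
\[
\bar z\left(\frac{\omega}{\bar z-\bar\zeta}-\frac{\zeta\bar\omega}{1-\bar z\zeta}\right)=\omega+2i\im\frac{z\bar\zeta\omega}{1-z\bar\zeta},
\]
so $\re(\bar zu)=\pi^{-1}\re\int\omega$ on $\partial\D$.
By density this proves (1).

For smooth $\omega$ as above, write $u(e^{it})=e^{it}(c+ib(t))$ with $c$ and $b(t)$ real.
Stokes' theorem gives
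\[
\int_\D\bigl(|\partial u|^2-|\bar\partial u|^2\bigr)\,dA=\frac12\int_0^{2\pi}\im\left(\bar u\,\frac{du}{dt}\right)dt=\frac12\int_0^{2\pi}(c^2+b^2+cb')\,dt\geq0.
\]
Thus $\|\mathcal S\|_{L^2\to L^2}\leq1$.
Regard $\mathcal S$ as acting on $\R^2$-valued functions and complexify it.
This preserves the $L^2$ norm and at most doubles the $L^4$ norm.
The Riesz--Thorin theorem then gives $\limsup_{q\downarrow2}\|\mathcal S\|_{L^q\to L^q}\leq1$.
Assertion (2) follows from the Neumann series.
\end{proof}

\subsection{The nonlinear system}\label{subsec:system}

After translating and dilating the target, and transforming the $h_i$ accordingly, we may assume that
\begin{equation}\label{eq:normal}
F(0)=0,\qquad|F|<\tfrac12\ \text{ on }B^m.
\end{equation}
We introduce the coordinates
\[
u_j=F(x_1,\dots,x_j,0,\dots,0)\qquad(1\leq j\leq m),
\]
and put $u_0=0$.
Since $F$ is an operation, $x\mapsto(u_1,\dots,u_m)$ is a $C^1$ diffeomorphism of $\C^m$.
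Its inverse has the triangular form $x_j=X_j(u_1,\dots,u_j)$, with $\det D_{u_j}X_j>0$.
The constraint $F(x)=z$ becomes $u_m=z$.

Fix a smooth function $\sigma\colon\C\to[0,1]$ equal to $1$ for $|z|\leq1/2$ and to $0$ for $|z|\geq1$.
For $0<\varepsilon<1$ put $s=\varepsilon+(1-\varepsilon)\sigma$.
To each point
\[
w=(z,u_1,\dots,u_{m-1})\in W\coloneqq\overline\D\times\C^{m-1}
\]
we associate $u_m=z$, $x_j=X_j(u_1,\dots,u_j)$ and $y_j=x_j/s(z)$.
Note that $y_j\in B$ implies $x_j\in B$.
By \eqref{eq:normal},
\begin{equation}\label{eq:inside}
y\in B^m\quad\Longrightarrow\quad s(z)=1,\quad ds(z)=0,\quad x=y.
\end{equation}

A \emph{jet} at $w$ is a tuple $P=(P_1,\dots,P_{m-1})$ of real linear maps of $\C$.
We put $P_m=I$ and
\[
\Xi_j=\sum_{i\leq j}(D_{u_i}X_j)P_i,\qquad Y_j=\Xi_j-y_j\otimes ds,
\]
where $(y_j\otimes ds)v=ds(v)\,y_j$.
If the $u_j$ are functions of $z$ and $P_j=Du_j$, then $\Xi_j=Dx_j$ and $Y_j=s\,Dy_j$.
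Differentiating $F(X(u))=u_m$ shows that every jet satisfies
\begin{equation}\label{eq:chain}
\sum_{i=1}^mF_i(x)\Xi_i=I.
\end{equation}
Let $\Pi\colon\C\to B$ be the nearest point projection, and define
\[
N_j=F_j(x_1,\dots,x_j,\Pi x_{j+1},\dots,\Pi x_m),\qquad E_j=(N_jY_j)^+-\theta_j(y).
\]

\begin{lemma}\label{lem:existence}
There are $q>2$ and $R>0$ with the following property.
For every $0<\varepsilon<1$ there exist $u_1,\dots,u_{m-1}\in W^{1,q}(\D)$ such that
\begin{enumerate}
\item $|u_j|\leq R$ on $\overline\D$, and $\re(\bar zu_j)$ is constant on $\partial\D$;
\item for each $j=1,\dots,m$ and almost every $z$ with $y_j(z)\in C_j$, the jet $(Du_1,\dots,Du_{m-1})$ satisfies $E_j=0$.
\end{enumerate}
\end{lemma}

There are $m$ equations for $m-1$ unknown functions, and it is important that $R$ does not depend on $\varepsilon$.

\subsection{Solution of the system}\label{subsec:solve}

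\begin{proof}[Proof of Lemma~\ref{lem:existence}]
Define closed subsets of $W$ by
\[
\mathcal A_j=\{y_j\in C_j\}\quad(1\leq j\leq m),\qquad\mathcal Z_j=\mathcal A_{j+1}\cap\dots\cap\mathcal A_m\quad(0\leq j\leq m-1).
\]
We consider the following conditions on a jet at $w$:
\[
(\mathrm a_j)\quad E_j=0\ \text{ if }w\in\mathcal A_j,\qquad\qquad(\mathrm b_j)\quad E_{j+1}+\dots+E_m=0\ \text{ if }w\in\mathcal Z_j.
\]
We need $(\mathrm a_1),\dots,(\mathrm a_m)$, and $(\mathrm a_m)$ is the same as $(\mathrm b_{m-1})$.

\medskip\noindent\emph{Step 1: the form of the equations.}
On $\mathcal Z_j$ the points $x_{j+1},\dots,x_m$ lie in $B$, so $N_i=F_i(x)$ for $i\geq j$.
By \eqref{eq:chain}, on $\mathcal Z_j$,
\begin{equation}\label{eq:tail}
\sum_{i>j}E_i=1-\sum_{i\leq j}(F_i(x)\Xi_i)^+-\sum_{i>j}\Bigl(\bigl(F_i(x)(y_i\otimes ds)\bigr)^++\theta_i(y)\Bigr).
\end{equation}
For $j=0$ the right-hand side vanishes, by \eqref{eq:inside} and $\sum_i\theta_i=1$.
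Thus every jet satisfies $(\mathrm b_0)$.

Let $1\leq j\leq m-1$.
Both the equation $(\mathrm a_j)$ on $\mathcal A_j$ and the equation $(\mathrm b_j)$ on $\mathcal Z_j$ involve only $P_1,\dots,P_j$.
Each has the form
\begin{equation}\label{eq:form}
(TP_j)^++\sum_{i<j}(T_iP_i)^+=b,\qquad T=N_j\,D_{u_j}X_j,\qquad\det T>0,
\end{equation}
with coefficients that are continuous in $w$.

Suppose that $u_1,\dots,u_{j-1}$ range over a fixed bounded set.
Then so do $x_1,\dots,x_{j-1}$.
On $\mathcal A_j$ we have $x_j,y_j\in B$.
The remaining variables enter $(\mathrm a_j)$ only through $\Pi$ and through $\theta_j\in[0,1]$.
On $\mathcal Z_j$ we have $x_i,y_i\in B$ for $i>j$.
There $x_j$ is bounded too, since the equation $F(x)=z$ determines it as a continuous function of $z$ and the other $x_i$.
Finally, $|ds|\leq|d\sigma|$.
Consequently, in both cases $T_i$ and $b$ are bounded and $T$ stays in a compact set of matrices of positive determinant.
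These bounds do not depend on $\varepsilon$, nor on $u_j,\dots,u_{m-1}$.

\medskip\noindent\emph{Step 2: a triangular system on the whole parameter space.}
For $j=1,\dots,m-1$ in turn we construct numbers $R_j>0$ and $q_j>2$, and an equation
\begin{equation}\tag{$*_j$}
P_j^+=\tau_j(w)\overline{P_j^-}+\sum_{i<j}\Bigl(\alpha_{ji}(w)P_i^-+\beta_{ji}(w)\overline{P_i^-}\Bigr)+\gamma_j(w)
\end{equation}
whose coefficients are continuous and bounded on
\[
W_j=\{w\in W:|u_i|\leq R_i\text{ for all }i<j\}.
\]
We will have $|\tau_j|\leq k_j<1$.
The numbers $R_j$, $q_j$, $k_j$ and the bounds on the coefficients will not depend on $\varepsilon$.
Two properties will hold.
\begin{enumerate}[label=(\roman*)]
\item At each $w\in W_j$, every jet satisfying $(*_1),\dots,(*_j)$ satisfies $(\mathrm a_j)$ and $(\mathrm b_j)$.
\item Let $\tilde w\colon\overline\D\to W_j$ be continuous.
Evaluate the coefficients of $(*_1),\dots,(*_j)$ at $\tilde w(z)$ and put $P_i=Du_i$.
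The resulting linear system has a unique solution of the form $u_i=\mathcal T\omega_i$ with $\omega_i\in L^{q_i}$, $i\leq j$, and
$\|u_j\|_\infty+\|u_j\|_{W^{1,q_j}}\leq R_j$.
\end{enumerate}

Suppose that the construction has been made for all indices below $j$.
In \eqref{eq:form}, eliminate $P_1^+,\dots,P_{j-1}^+$ by means of $(*_1),\dots,(*_{j-1})$, and solve for $P_j^+$ using \eqref{eq:linear}.
This turns $(\mathrm a_j)$ on $\mathcal A_j\cap W_j$, and $(\mathrm b_j)$ on $\mathcal Z_j\cap W_j$, into equations of the form $(*_j)$ with $\tau_j=-T^-/T^+$.
By Step 1 their coefficients obey the required bounds.

The two equations agree where both are defined.
Indeed, $\mathcal A_j\cap\mathcal Z_j=\mathcal Z_{j-1}$.
At a point of $\mathcal Z_{j-1}\cap W_j$, a jet satisfying $(*_1),\dots,(*_{j-1})$ satisfies $(\mathrm b_{j-1})$, by (i) for $j-1$, or by Step 1 if $j=1$.
That is,
\[
E_j+(E_{j+1}+\dots+E_m)=0.
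\]
For such jets $(\mathrm a_j)$ and $(\mathrm b_j)$ are equivalent.
So the two equations give the same $P_j^+$ for every choice of $P_1^-,\dots,P_j^-$, and their coefficients coincide.

We have obtained continuous coefficients on the closed set $(\mathcal A_j\cup\mathcal Z_j)\cap W_j$.
By Tietze's theorem they extend continuously to $W_j$ with the same bounds on their absolute values.
This defines $(*_j)$ and gives (i).

Put $q_j=\min\{q_1,\dots,q_{j-1},q(k_j)\}$.
In the situation of (ii), the terms of $(*_j)$ that do not contain $P_j$ are bounded in $L^{q_j}$ by a constant independent of $\varepsilon$ and $\tilde w$, by (ii) for the smaller indices.
Lemma~\ref{lem:linear} now gives $u_j$ and a suitable $R_j$.
This completes the induction.

\medskip\noindent\emph{Step 3: a fixed point.}
Let $\mathcal C$ be the closed convex set of all $\tilde u\in C(\overline\D;\C^{m-1})$ with $|\tilde u_j|\leq R_j$ for every $j$.
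For $\tilde u\in\mathcal C$, apply (ii) with $\tilde w(z)=(z,\tilde u(z))$ to obtain $u=(u_1,\dots,u_{m-1})$.
The map $\tilde u\mapsto u$ sends $\mathcal C$ into itself.
Its image is bounded in $W^{1,q}$ with $q=q_{m-1}$, and is therefore relatively compact.
The map is continuous: uniform convergence of $\tilde u$ implies uniform convergence of the coefficients, and Lemma~\ref{lem:linear} (2) applies to one equation after another.

By the Schauder fixed point theorem there is a fixed point $u$.
It satisfies assertion (1) with $R=\max_jR_j$.
For almost every $z$, its differential satisfies all the equations $(*_j)$ at $w=(z,u(z))$.
By (i) it satisfies $(\mathrm a_1),\dots,(\mathrm a_{m-1})$ and $(\mathrm b_{m-1})$, which is assertion (2).
\end{proof}

\subsection{Completion of the proof}\label{subsec:degree}

\begin{proof}[Proof of Proposition~\ref{prop:core} for $d=2$]
Take the functions of Lemma~\ref{lem:existence}.
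The associated functions $x_j(z)$ and $y_j(z)$ belong to $W^{1,q}(\D)$, and $F(x(z))=z$.
The points $x(z)$ lie in a ball about the origin that does not depend on $\varepsilon$.
Let $\Lambda$ be a Lipschitz constant for $F$ on this ball, and fix $\varepsilon<\min\{1,1/(m\Lambda\rho)\}$.

We first show that for every $i$
\begin{equation}\label{eq:pointwise}
(f_i1_{C_i})(y_i(z))\det Dy_i(z)\leq h_i(z)\qquad\text{for almost every }z\in\D.
\end{equation}
Only the points with $y_i(z)\in C_i$ matter.
At almost every such point $E_i=0$, so \eqref{eq:linear} gives
\[
s^2\det N_i\,\det Dy_i=\det(N_iY_i)\leq|(N_iY_i)^+|^2=\theta_i(y)^2.
\]
If $\theta_i(y)=0$, then $\det Dy_i\leq0$ and \eqref{eq:pointwise} holds.
If $\theta_i(y)>0$, then $y\in B^m$ by \eqref{eq:theta}.
By \eqref{eq:inside} we then have $s=1$, $x=y$ and $\det N_i=J_i(x)$.
Hence $f_i(y_i)\det Dy_i\leq f_i(x_i)\theta_i(x)^2/J_i(x)\leq h_i(z)$, again by \eqref{eq:theta}.

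Next we select the index.
Put $v_i=u_i-u_{i-1}$, where $u_0=0$ and $u_m=z$.
On $\partial\D$ each function $\re(\bar zv_i)$ is constant, and these $m$ constants have sum $1$.
Fix an index $i$ whose constant is at least $1/m$.
Then on $\partial\D$ we have $|v_i|\geq1/m$, and $v_i$ winds once around $0$.

Now $v_i(z)=H_z(x_i(z))$, where
\[
H_z(\xi)=F(x_1(z),\dots,x_{i-1}(z),\xi,0,\dots,0)-F(x_1(z),\dots,x_{i-1}(z),0,\dots,0).
\]
Each $H_z$ is an orientation preserving diffeomorphism of $\C$ that fixes $0$, and $H_z(\xi)$ is continuous on $\overline\D\times\C$.
The loops $z\mapsto H_{tz}(x_i(z))$ on $\partial\D$, for $0\leq t\leq1$, avoid $0$.
It follows that $x_i|_{\partial\D}$ also winds once around $0$.
Moreover $|v_i|\leq\Lambda|x_i|$, so
\[
|y_i|=\frac{|x_i|}\varepsilon\geq\frac1{m\Lambda\varepsilon}>\rho\qquad\text{on }\partial\D.
\]
Thus $y_i$ has degree one over every point of $B$.

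The degree formula gives
\begin{equation}\label{eq:degree}
\int_\D\phi(y_i)\det Dy_i\,dA=\int_\C\phi\,dA
\end{equation}
for continuous $\phi$ supported in $B$.
This is classical for smooth maps, and it passes to $y_i$ by approximation in $W^{1,q}$, since $q>2$.
Both sides of \eqref{eq:degree} are integrals of $\phi$ against finite signed measures.
So the formula holds for all bounded Borel functions that vanish outside the interior of $B$.
Taking $\phi=f_i1_{C_i}$ and using \eqref{eq:pointwise}, we obtain $\int_{C_i}f_i\leq\|h_i\|_1$.
\end{proof}

This proves Theorem~\ref{thm:main} (1).

\section{Higher dimensions}\label{sec:high}

We first combine low-dimensional operations by means of slice integrals, and then prove Theorem~\ref{thm:main} (2).

\subsection{Block triangular operations}

The next lemma is Satomi's dimension-additivity argument \cite[Lemma 5.1]{Sat26} with Jacobians inserted.

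\begin{lemma}\label{lem:additivity}
Write the points of $\R^{e+d}$ as $x_i=(\eta_i,\xi_i)$.
Let $F(x)=(F'(\eta),F''_\eta(\xi))$ be an operation on $\R^{e+d}$, where $F'$ is an operation on $\R^e$ and each $F''_\eta$ is an operation on $\R^d$.
If $\mathsf P(F')$ holds and $\mathsf P(F''_\eta)$ holds for every $\eta$, then $\mathsf P(F)$ holds.
\end{lemma}

\begin{proof}
The Jacobians factor as $J_i(x)=J_i'(\eta)J_i''(\eta,\xi)$.
Let $p\leq1/(d+e)$, and let $\bar f_i$ and $\bar g_i$ be the integrals of $f_i$ and $g_i$ over $\R^d$, redefined as $0$ where they are infinite.
For almost every $\eta\in\prod_iS(\bar f_i)$, the slices $f_i(\eta_i,\cdot)$ and $g_i(F'(\eta),\cdot)$ are integrable, and $L\geq K$ almost everywhere on the corresponding slice of $S$.
Apply $\mathsf P(F''_\eta)$ to the inputs $f_i(\eta_i,\cdot)$ and the outputs $\lambda_i^{-e}J_i'(\eta)g_i(F'(\eta),\cdot)$.
This gives
\[
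K\leq M_{Q_d(p)}^\lambda\left(\frac{J_1'(\eta)\,\bar g_1(F'(\eta))}{\lambda_1^e\,\bar f_1(\eta_1)},\dots,\frac{J_m'(\eta)\,\bar g_m(F'(\eta))}{\lambda_m^e\,\bar f_m(\eta_m)}\right).
\]
Now apply $\mathsf P(F')$ with the power $Q_d(p)\leq1/e$, and use $Q_e(Q_d(p))=Q_{d+e}(p)$.
\end{proof}

\begin{theorem}\label{thm:triangular}
Let $\R^d=\R^{d_1}\times\dots\times\R^{d_k}$ with every $d_l\leq2$, and let $F$ be an operation on $\R^d$.
Suppose that, for each $l$, the $l$-th block of $F$ depends only on the first $l$ blocks of the inputs, and is an operation in their $l$-th blocks when the earlier blocks are fixed.
Then $\mathsf P(F)$ holds.
\end{theorem}

\begin{proof}
Use induction on $k$, with Theorem~\ref{thm:main} (1) and Lemma~\ref{lem:additivity}.
\end{proof}

Taking $F=z_\lambda$ recovers Fact~\ref{fact:Satomi} in every dimension.

\subsection{A counterexample}

The counterexample comes from the familiar fact that the volume of balls in the three-sphere grows more slowly than in $\R^3$.

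\begin{proof}[Proof of Theorem~\ref{thm:main} (2)]
First let $d=3$.
Identify $\R^3$ with the imaginary quaternions, and write $B_r$ for the closed ball of radius $r$ about $0$.
As $\varepsilon\to0$, the maps
\[
G_\varepsilon(x)=\varepsilon^{-1}\log(e^{\varepsilon x_1}\cdots e^{\varepsilon x_m})
\]
converge to $\sum_ix_i$ in $C^1$ on compact sets.
Let $\chi$ be smooth, compactly supported and equal to $1$ near $B_1^m$, and put
\[
F(x)=\sum_ix_i+\chi(x)\Bigl(G_\varepsilon(x)-\sum_ix_i\Bigr).
\]
For small $\varepsilon$ we have $\|F_i-I\|\leq1/2$ everywhere, so $F$ is a smooth operation.

In these coordinates the Haar measure of the unit quaternions has density
\[
\varphi(\xi)=\left(\frac{\sin\varepsilon|\xi|}{\varepsilon|\xi|}\right)^2.
\]
Its two-sided invariance gives $J_i(x)\varphi(F(x))=\varphi(x_i)$ on $B_1^m$.
The round metric is also invariant on both sides, so $|F(x)|\leq\sum_i|x_i|$ there.
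Given $\lambda$, take
\[
f_i=\varphi\,1_{B_{\lambda_i}},\qquad g_i=\lambda_i^3\,\varphi\,1_{B_1}.
\]
Then $L=1$ on $S$ for every $p$, so $K=1$.
On the other hand, $\|g_i\|_1/\|f_i\|_1$ is the average of $\varphi$ over $B_1$ divided by its average over $B_{\lambda_i}$.
This is less than $1$, because $\lambda_i<1$ and $\varphi$ decreases strictly with $|\xi|$ on $B_1$.
So the right-hand side of \eqref{eq:main} is less than $1$.

For $d>3$, take the product of $F$ with addition on $\R^{d-3}$.
Multiply $f_i$ by the indicator function of $[0,\lambda_i]^{d-3}$, and $g_i$ by $\lambda_i^{d-3}$ times that of $[0,1]^{d-3}$.
Neither $K$ nor the ratios $\|g_i\|_1/\|f_i\|_1$ change.
\end{proof}

For $\lambda_i=1/m$ the outputs in this example coincide.
The failure is therefore not caused by allowing several outputs.

\section{Inequalities for sets and optimality}\label{sec:sets}

This section applies the main theorem to sets.
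At $p=1/d$, inequality \eqref{eq:main} reads
\begin{equation}\label{eq:max}
\einf_{x\in S}\ \sum_{i=1}^m\left(\frac{J_i(x)g_i(F(x))}{f_i(x_i)}\right)^{1/d}\leq\max_i\left(\frac{\|g_i\|_1}{\|f_i\|_1}\right)^{1/d}.
\end{equation}

\subsection{Brunn--Minkowski inequalities}

\begin{proof}[Proof of Corollary~\ref{cor:BM}]
The set $F(A)$ is compact and has positive area.
Apply \eqref{eq:max} to the probability densities
\[
f_i=\frac{\varphi_i1_{A_i}}{\mu_i(A_i)},\qquad g_i=\frac{\psi_i1_{F(A)}}{\nu_i(F(A))}.
\]
At every point of $S=A$, the sum in \eqref{eq:max} is at least the left-hand side of \eqref{eq:BM}.
\end{proof}

Operations on the cylinder $\R^2/\mathbb Z(1,0)$ are defined in the same way, with Jacobians computed in the flat coordinates.
As for groups, the compact direction does not contribute to the exponent.

\begin{corollary}\label{cor:cylinder}
Under the hypotheses of Corollary~\ref{cor:BM}, with the cylinder in place of $\R^2$, one has
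\[
\sum_{i=1}^m\frac{\mu_i(A_i)}{\nu_i(F(A))}\leq1.
\]
\end{corollary}

\begin{proof}
Let $r_i$ be the $i$-th term.
The map $F$ lifts to an operation $\tilde F$ on $\R^2$.
After reflecting some of the variables, adding $(1,0)$ to any one input adds $(1,0)$ to $\tilde F$.
For positive integers $n_i$ with sum $n$, let $\tilde A_i$ be the part of the preimage of $A_i$ with first coordinate in $[0,n_i]$.
Then $\tilde F(\prod_i\tilde A_i)$ lies in the part of the preimage of $F(A)$ with first coordinate in $[-c,n+c]$, for an integer $c$ independent of the $n_i$.
Corollary~\ref{cor:BM} gives $\sum_i(n_ir_i/(n+2c))^{1/2}\leq1$.
Let $n\to\infty$ with $n_i/n\to r_i/\sum_jr_j$.
\end{proof}

The next result extends Borell's criterion.

\begin{corollary}\label{cor:Borell}
Let $F$ be an operation on $\R^d$, where either $d\leq2$ or $F$ is as in Theorem~\ref{thm:triangular}.
Let $\mu_i$ and $\nu$ have positive continuous densities $\varphi_i$ and $\psi$, and put $\mathcal J_i(x)=J_i(x)\psi(F(x))/\varphi_i(x_i)$.
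For a continuous function $\Phi\colon\R_{>0}^m\to\R_{>0}$ that is homogeneous of degree one, the following are equivalent.
\begin{enumerate}
\item $\nu(F(A_1\times\dots\times A_m))\geq\Phi(\mu_1(A_1),\dots,\mu_m(A_m))$ for all compact sets $A_i$ of positive measure.
\item $\sum_i(a_i\mathcal J_i(x))^{1/d}\geq\Phi(a)^{1/d}$ for all $x\in(\R^d)^m$ and $a\in\R_{>0}^m$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $A=\prod_iA_i$.
Assume (2), and put $a_i=\mu_i(A_i)$.
Then \eqref{eq:max} with $f_i=\varphi_i1_{A_i}/a_i$ and $g_i=\psi1_{F(A)}$ gives (1).

Assume (1), fix $x$ and $a$, and put $t_i=(a_i\mathcal J_i(x))^{1/d}$.
Let $B_1$ be the closed unit ball, and take $A_i=x_i+rt_iF_i(x)^{-1}B_1$.
As $r\to0$,
\[
\mu_i(A_i)=(1+o(1))\,r^d|B_1|\,\psi(F(x))\,a_i,
\]
while $F(A)$ lies in the ball of radius $r\sum_it_i+o(r)$ about $F(x)$.
Dividing (1) by $r^d|B_1|\psi(F(x))$ and letting $r\to0$ gives (2).
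\end{proof}

\subsection{Optimality of the constant}

\begin{proposition}
For no operation $F$, weight $\lambda$ and power $p$ does \eqref{eq:main} hold for all functions with its right-hand side multiplied by a constant less than $1$.
\end{proposition}

\begin{proof}
Fix $x$, and let $f_i$ be the indicator function of $A_i=x_i+r\lambda_iF_i(x)^{-1}B_1$.
As $r\to0$, the set $F(\prod_iA_i)$ lies in a ball of radius $r+o(r)$.
Let $g_i$ be $\lambda_i^d/J_i(x)$ times the indicator function of this ball.
Then $K\to1$, and $\|g_i\|_1/\|f_i\|_1\to1$ for every $i$.
\end{proof}

\section{Extension to monotone maps on convex domains}\label{sec:monotone}

In dimension one, an operation is a surjective version of a map that is strictly monotone in each variable.
We show that in the plane, too, monotonicity can replace surjectivity.

\begin{theorem}\label{thm:monotone}
Let $\Omega_1,\dots,\Omega_m\subset\R^2$ be open convex sets.
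Let $F\colon\prod_i\Omega_i\to\R^2$ be a $C^1$ map with $\langle F_i(x)v,v\rangle>0$ for all $i$, $x$ and $v\neq0$.
Then \eqref{eq:main} holds with $d=2$ for every weight, every $-\infty\leq p\leq1/2$, all input functions with $S(f_i)\subset\Omega_i$, and all output functions.
\end{theorem}

\begin{proof}
Restricting $f_i$ to a compact subset of $\Omega_i$ does not decrease $K$.
By exhaustion and Fact~\ref{fact:means}, we may assume that $f_i$ has compact support in $\Omega_i$.

Choose a compact convex subset of $\Omega_i$ containing this support in its interior.
Let $\Pi_i$ be the nearest point projection onto that set, convolved with an even smooth probability density of small support.
Then $\Pi_i$ is smooth, takes values in a compact subset of $\Omega_i$, and is the identity near the support of $f_i$.
The projection is a $1$-Lipschitz gradient of a convex function, so $D\Pi_i$ is symmetric with eigenvalues in $[0,1]$.
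Define
\[
\tilde F(x)=F(\Pi_1x_1,\dots,\Pi_mx_m)+\sum_i(x_i-\Pi_ix_i).
\]
Suppose that $\tilde F_iv=0$, and put $v'=D\Pi_i\,v$.
Then $F_iv'+(v-v')=0$, and hence
\[
\langle F_iv',v'\rangle+\langle v-v',v'\rangle=0.
\]
The second term is nonnegative, so $v'=0$, and then $v=0$.
Thus each partial map of $\tilde F$ is a local diffeomorphism.
It differs from the identity by a bounded map, so it is proper and is a diffeomorphism of $\R^2$.
Therefore $\tilde F$ is an operation.
It agrees with $F$ near $S$, and Theorem~\ref{thm:main} (1) applies.
\end{proof}

Consider any $C^1$ map of $m$ planar variables into $\R^2$ whose partial differentials are invertible at some point.
After a linear change of each input, it satisfies the hypothesis of Theorem~\ref{thm:monotone} near that point.
So \eqref{eq:main} holds for it, with constant exactly $1$, for inputs supported in fixed small neighborhoods.
For a global statement, injectivity in each variable is not enough.

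\begin{example}
Let $F(x_1,x_2)=e^{x_1+x_2}$ on the product of two strips $\{|\im x_i|<\pi\}\subset\C$.
Each partial map is a diffeomorphism onto its image, and $J_i=|F|^2$.
Let $\lambda_1=\lambda_2=1/2$, let $f_i$ be the indicator function of $[0,1]\times(-\pi,\pi)$, and let $g_i(z)=1/(4|z|^2)$ for $1\leq|z|\leq e^2$ and $g_i=0$ elsewhere.
Then $K=1$ for every $p$, but $\|g_i\|_1/\|f_i\|_1=1/2$.
\end{example}

\begin{thebibliography}{BBBCF20}

\bibitem[Ass22]{Ass22}
R. Assouline, \emph{Brunn--Minkowski inequalities for sprays on surfaces}, arXiv:2211.04585.

\bibitem[Ass26]{Ass26}
R. Assouline, \emph{Magnetic Brunn--Minkowski inequalities}, arXiv:2606.08626.

\bibitem[AK24]{AK24}
R. Assouline and B. Klartag, \emph{Horocyclic Brunn--Minkowski inequality}, Adv. Math. \textbf{436} (2024).

\bibitem[AIM09]{AIM09}
K. Astala, T. Iwaniec and G. Martin, \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}, Princeton University Press, 2009.

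\bibitem[BBBCF20]{BBBCF20}
J. Bennett, N. Bez, S. Buschenhenke, M. G. Cowling and T. C. Flock, \emph{On the nonlinear Brascamp--Lieb inequality}, Duke Math. J. \textbf{169} (2020), 3291--3338.

\bibitem[Bor75]{Bor75}
C. Borell, \emph{Convex set functions in $d$-space}, Period. Math. Hungar. \textbf{6} (1975), 111--136.

\bibitem[BL76]{BL76}
H. J. Brascamp and E. H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. \textbf{22} (1976), 366--389.

\bibitem[Cab08]{Cab08}
X. Cabr\'e, \emph{Elliptic PDE's in probability and geometry: symmetry and regularity of solutions}, Discrete Contin. Dyn. Syst. \textbf{20} (2008), 425--457.

\bibitem[CM17]{CM17}
D. Cordero-Erausquin and B. Maurey, \emph{Some extensions of the Pr\'ekopa--Leindler inequality using Borell's stochastic approach}, Studia Math. \textbf{238} (2017), 201--233.

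\bibitem[CMS01]{CMS01}
D. Cordero-Erausquin, R. J. McCann and M. Schmuckenschl\"ager, \emph{A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb}, Invent. Math. \textbf{146} (2001), 219--257.

\bibitem[HLP52]{HLP52}
G. H. Hardy, J. E. Littlewood and G. P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem[vH25]{vH25}
P. van Hintum, \emph{From Brunn--Minkowski to Pr\'ekopa--Leindler and Borell--Brascamp--Lieb: discrete inequalities}, arXiv:2511.04806.

\bibitem[JTZ23]{JTZ23}
Y. Jing, C.-M. Tran and R. Zhang, \emph{A nonabelian Brunn--Minkowski inequality}, Geom. Funct. Anal. \textbf{33} (2023), 1048--1100.

\bibitem[Kem64]{Kem64}
J. H. B. Kemperman, \emph{On products of sets in a locally compact group}, Fund. Math. \textbf{56} (1964), 51--68.

\bibitem[Sat26]{Sat26}
T. Satomi, \emph{Borell--Brascamp--Lieb inequality with finitely many output functions}, arXiv:2608.23963.

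\bibitem[ST14]{ST14}
A. Sukhov and A. Tumanov, \emph{Gromov's non-squeezing and Beltrami type equation}, Comm. Partial Differential Equations \textbf{39} (2014), 1898--1905.

\bibitem[Vek62]{Vek62}
I. N. Vekua, \emph{Generalized Analytic Functions}, Pergamon Press, 1962.

\bibitem[WY26]{WY26}
J. Wu and F. Yang, \emph{Sharp Young inequalities on locally compact groups}, arXiv:2612.03250.

\end{thebibliography}

\end{document}
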